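# The least duality gap of chance-constrained zero-sum games with independent payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum game with a random $n\times m$ payoff matrix and joint chance constraints at levels $\alpha,\beta>1/2$, the value of the maximizing player is known not to exceed that of the minimizing player. We determine how close the two values can be when the payoffs are independent with densities at most 1. As $k=\min(n,m)\to\infty$, with $1-\alpha$ and $1-\beta$ at least $\exp(-k^{o(1)})$, the least possible gap is asymptotic to
$$\min\Big\{\alpha+\beta-1,\ \sqrt{\tfrac{1}{6n}\ln\tfrac{k}{1-\alpha}}+\sqrt{\tfrac{1}{6m}\ln\tfrac{k}{1-\beta}}\Big\}.$$
A similar formula holds for independent normal payoffs with variances bounded below. We then consider square games at fixed levels whose payoffs are i.i.d. with a bounded density. Their gap has the least possible order $\sqrt{\ln n/n}$ if and only if the payoff tails are $O(T^{-4}\ln^2T)$. It can tend to zero only if the tails are $o(\ln\ln T/(T\ln^2T))$, and an example shows that this envelope cannot be lowered.

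*Keywords:* Stochastic programming; Zero-sum game; Joint chance constraints; Duality gap; Dispersive order

## 1. Introduction

Let $A=(a_{ij})$ be a random $n\times m$ matrix of payments from Player II to Player I. Each player commits to a mixed strategy before $A$ is observed, and wants a guarantee that holds against all replies at once with a prescribed probability. Given $\alpha,\beta\in(0,1)$, Player I solves
$$P^*=\max\{d:\ \Pr(A^Tx\ge de_m)\ge\alpha,\ x^Te_n=1,\ x\ge0\},\tag{1}$$
and Player II solves
$$D^*=\min\{t:\ \Pr(Ay\le te_n)\ge\beta,\ y^Te_m=1,\ y\ge0\}.\tag{2}$$
Here $e_n$ and $e_m$ are vectors of ones. Both optima are attained, by upper semicontinuity of the probabilities and compactness. We call $D^*-P^*$ the *duality gap*.

Cheng, Leung, and Lisser (2016) proved that the gap is nonnegative for $\alpha,\beta>1/2$, and that it vanishes under certain assumptions. We ask how much of the second statement can survive, even approximately, when every payoff carries its own noise. Mixing over many actions averages this noise out. However, the actions that the opponent uses must then all be close to their bounds, and each of them needs a safety margin. We find the exact asymptotic balance between these two effects. Throughout, we write
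$$\delta=\alpha+\beta-1,\quad k=\min(n,m),\quad L_\alpha=\ln\frac{k}{1-\alpha},\quad L_\beta=\ln\frac{k}{1-\beta},\quad \Gamma=\sqrt{\frac{2L_\alpha}{n}}+\sqrt{\frac{2L_\beta}{m}}.$$

Section 2 discusses earlier work and summarizes our results. Section 3 proves a strict form of weak duality, and Section 4 determines the least gap. Section 5 treats identically distributed payoffs. Two examples are given in Section 6, and Section 7 concludes.

## 2. Literature review

Chance constraints were introduced into matrix games by Charnes, Kirby, and Raike (1968). Related models were studied by Cassidy, Field, and Kirby (1972) and Blau (1974), and joint constraints by Song (1992). The closest work is Cheng et al. (2016). Besides their duality theorems, they give approximation methods for independent normal payoffs. We know of no earlier quantitative lower bound on the gap between (1) and (2).

Singh and Lisser (2019) and Madani, Lisser, and Toffano (2026) study a different model, in which chance constraints restrict the strategy sets. Cosson and Massoulié (2026) study the ordinary value of a random matrix game, where the strategies may depend on the realized matrix.

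Our tools are classical. We use the dispersive order (see Lewis & Thompson, 1981), a change of measure in the manner of Cramér, and the following bound. It is Theorem 1.2 of Rudelson and Vershynin (2015), who derive it from Rogozin (1987) and Ball (1986).

**Density bound.** *If $X_1,\dots,X_n$ are independent with densities at most $f$, and $x\ne0$, then $\sum_ix_iX_i$ has density at most $\sqrt2f/\|x\|$, where $\|\cdot\|$ is the Euclidean norm.*

The sufficient conditions in Section 5 rest on standard estimates for unweighted averages (Baum & Katz, 1965; Rubin & Sethuraman, 1965; Nagaev, 1979). The necessary conditions must hold for all mixed strategies. This matters because diversification can be harmful under heavy tails (Ibragimov, 2009).

Our contributions, all for payoffs with bounded densities and $\alpha+\beta>1$, are as follows.

- For independent entries, weak duality is strict, with an explicit margin (Theorem 3.2).
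- For independent entries at least as dispersed as a log-concave law, we find the least gap up to a factor $1+o(1)$, for levels between $1/2$ and $1-\exp(-k^{o(1)})$ (Theorem 4.4). The entries need not be identically distributed or have any moments. At fixed levels, the lower bound extends to conditionally independent entries (Corollary 4.5).
- For square i.i.d. games at fixed levels, we characterize the laws whose gap has the least order. We also give optimal necessary and optimal sufficient tail bounds for the gap to vanish (Theorems 5.2–5.4).

## 3. Strict weak duality

From now on $\delta>0$. A *feasible pair* consists of feasible solutions $(x,d)$ of (1) and $(y,t)$ of (2). Its gap and slacks are
$$g=t-d,\qquad C_j=(A^Tx)_j-d,\qquad R_i=t-(Ay)_i.$$
Let $H$ be the event that all the slacks are nonnegative. Then
$$\Pr(H)\ge\delta,\qquad \sum_jy_jC_j+\sum_ix_iR_i=g.\tag{3}$$
In particular $g\ge0$, which is weak duality. We write $y(J)=\sum_{j\in J}y_j$, and similarly $x(I)$. Replacing $A$ by $-A^T$ exchanges the players, so every statement about columns has a counterpart for rows.

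In this section the entries are independent with densities at most $f$.

**Lemma 3.1.** *If $J_1,\dots,J_r$ are disjoint sets of columns of positive weight, then*
$$\Pr(H)\le\prod_{l=1}^r\frac{6fg}{\|x\|\,y(J_l)}.$$

**Proof.** For a set $J$ of weight $w>0$, put $N_J=\sum_{j\in J}y_j\mathbf 1\{0\le C_j\le2g/w\}$. On $H$, identity (3) shows that the columns with $C_j>2g/w$ have total weight at most $w/2$. Hence $N_J\ge w/2$ on $H$.

The density bound gives $\mathbb EN_J\le2\sqrt2fg/\|x\|$. By Markov's inequality, $\Pr(N_J\ge w/2)\le6fg/(w\|x\|)$. The variables $N_{J_1},\dots,N_{J_r}$ are independent, and the result follows. ∎

**Theorem 3.2 (Strict weak duality).** *Every feasible pair satisfies $\max(\|x\|,\|y\|)\le6fg/\delta$. Consequently,*
$$D^*-P^*\ge\frac{\alpha+\beta-1}{6f\sqrt k}.$$

**Proof.** Apply Lemma 3.1 to the set of all columns, and its counterpart to the set of all rows. Then use $\|x\|\ge n^{-1/2}$ and $\|y\|\ge m^{-1/2}$. ∎

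When $\delta$ is as small as $g$, this theorem does not force the strategies to be spread out. The next lemma shows that they are spread out unless both are almost pure.

**Lemma 3.3.** *Fix $f$ and $c\in(0,1)$. Consider a sequence of games and feasible pairs with $g\to0$, $\delta\ge cg$ and $\|x\|_\infty\|y\|_\infty\le1-c$. Then $\|x\|$ and $\|y\|$ are $O(g^{1-1/r})$ for every fixed integer $r\ge2$.*

**Proof.** By symmetry, suppose that $\|y\|_\infty\le1-c/2$. The columns split into two sets, each of weight at least $\min(c/2,1/3)$. Indeed, take the largest weight alone if it is at least $1/3$, and otherwise collect weights until their sum first reaches $1/3$. Lemma 3.1 gives $cg=O(g^2/\|x\|^2)$, so $\|x\|\to0$.

Once $\|x\|_\infty\le1/(2r)$, greedy collection yields $r$ disjoint sets of rows, each of weight at least $1/(2r)$. Hence $cg\le(12rfg/\|y\|)^r$, which is the bound on $\|y\|$. In particular $\|y\|\to0$, and the same argument applied to the columns bounds $\|x\|$. ∎

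## 4. The least duality gap

Fix a reference variable $W$ with density at most $f$, quantile function $Q$ and standard deviation $\sigma\in(0,\infty]$. A variable $X$ with quantile function $Q_X$ is *at least as dispersed as $W$* if $Q_X-Q$ is nondecreasing. In that case $Q_X(v)-Q_X(u)\ge(v-u)/f$ for $u<v$, so $X$ also has density at most $f$.

Let $\mathcal A(W)$ be the class of matrices whose entries are independent and at least as dispersed as $W$. Two cases are of particular interest.

- If $W$ is uniform on $[0,1]$, then $\mathcal A(W)$ consists of all matrices with independent entries of density at most 1.
- If $W$ is $N(0,\sigma^2)$, then $\mathcal A(W)$ contains all matrices with independent normal entries of variance at least $\sigma^2$, whatever their means.

### 4.1. Lower bounds

The first lemma says that a constraint which rarely fails usually holds with a large slack. The entries need not have means, so we compare two coupled samples instead of centring them.

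**Lemma 4.1.** *Fix $0<\sigma'<\sigma$. Consider a sequence of variables $C=\sum_ix_iX_i-d$, where $x$ is a mixed strategy and the $X_i$ are independent and at least as dispersed as $W$. Let $I$ be a set of $s$ indices with $x(I)$ bounded away from zero. Suppose that*
$$\Pr(C<0)\le e^{-L},\qquad L\to\infty,\qquad L/s\to0,\qquad \|x\|^2=o\big(\sqrt{L/s}\big).$$
*Then $\Pr\big(C\le\sigma'x(I)\sqrt{2L/s}\big)\to0$.*

**Proof.** Clip $Q$ to an interval $[-B,B]$ and subtract its mean. This gives a bounded nondecreasing function $q$ with $\int_0^1q=0$ and $\int_0^1q^2=\tau^2$. We choose $B$ so large that $\tau>\sigma'$. Write $X_i=Q_i(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. Each $Q_i-q$ is nondecreasing.

Fix $\rho\in(\sigma'/\tau,1)$ and put $\theta=(\rho/\tau)\sqrt{2L/s}$, which tends to zero. Let $F_\theta$ be the distribution function with density $1-\theta q$ on $(0,1)$. Since $q$ is nondecreasing with mean zero, $F_\theta(u)\ge u$. Set $U_i'=F_\theta^{-1}(U_i)\le U_i$ for $i\in I$, and $U_i'=U_i$ otherwise. Let $C'$ be the value of $C$ computed from $U'$. Then
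$$C-C'\ge Z:=\sum_{i\in I}x_i\big(q(U_i)-q(U_i')\big).$$
Each difference in this sum lies in $[0,2B]$ and has mean $\theta\tau^2$. Therefore
$$\mathbb EZ=\rho\tau\,x(I)\sqrt{2L/s},\qquad \operatorname{Var}Z\le2B\theta\tau^2\|x\|^2=o(\theta^2).$$
Since $\rho\tau>\sigma'$, Chebyshev's inequality gives $Z>\sigma'x(I)\sqrt{2L/s}$ with probability tending to one.

It remains to show that $\Pr(C'<0)\to0$. The log-likelihood ratio $\ell=\sum_{i\in I}\ln(1-\theta q(U_i'))$ has mean $(1+o(1))s\theta^2\tau^2/2=(\rho^2+o(1))L$ and variance $O(L)$. As $\rho^2<\rho<1$, a change of measure gives
$$\Pr(C'<0)\le\Pr(\ell>\rho L)+e^{\rho L}\Pr(C<0)\to0.\qquad∎$$

We now consider sequences of games for which
$$k\to\infty,\qquad L_\alpha,\,L_\beta=k^{o(1)}.\tag{4}$$
This covers fixed levels, and also risks $1-\alpha$ and $1-\beta$ that decrease like any power of $k$. Under (4) we have $\Gamma=k^{-1/2+o(1)}$, and eventually $\Gamma\ge k^{-1/2}$.

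**Proposition 4.2.** *Fix $c\in(0,1)$. Consider games in $\mathcal A(W)$ satisfying (4) and $\alpha,\beta\ge c$. If a sequence of feasible pairs satisfies $\delta\ge cg$ and $\|x\|_\infty\|y\|_\infty\le1-c$, then $\liminf g/\Gamma\ge\sigma$.*

**Proof.** It suffices to treat subsequences on which $g/\Gamma$ is bounded. On such a subsequence, Lemma 3.3 gives
$$\|x\|,\|y\|\le k^{-1/2+o(1)},\qquad \|x\|^2,\|y\|^2=o(g).\tag{5}$$
Fix $\varepsilon\in(0,1)$ and $0<\sigma'<\sigma$. Suppose first that $n\le k^{3/2}$, and put $L=(1-\varepsilon)L_\alpha$.

Let $u_j=\Pr(C_j<0)$. By independence $\prod_j(1-u_j)\ge\alpha$, so $\sum_ju_j\le\ln(1/\alpha)\le(1-\alpha)/c$. Let $J=\{j:u_j\le e^{-L}\}$. Since $e^{-L}\ge(1-\alpha)k^{\varepsilon-1}$, at most $k^{1-\varepsilon}/c$ columns lie outside $J$. By (5) and the Cauchy–Schwarz inequality, $y(J)\to1$.

Put $h=\sigma'\sqrt{2L/n}$. We apply Lemma 4.1, with $I$ the set of all rows, to a column of $J$ that maximizes $\Pr(C_j\le h)$. Its hypotheses follow from (4), (5) and $n\le k^{3/2}$. Thus $\Pr(C_j\le h)\to0$ uniformly on $J$.

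The sum $\sum_jy_j\mathbf 1\{C_j>h\}$ therefore has mean $1-o(1)$, and its variance is at most $\|y\|^2=o(g)$. By Chebyshev's inequality, it exceeds $1-\varepsilon$ outside an event of probability $o(g)$. On the rest of $H$ we obtain
$$\sum_jy_jC_j\ge(1-\varepsilon)^{3/2}\sigma'\sqrt{2L_\alpha/n}-o(\Gamma).$$
If $n>k^{3/2}$, this inequality holds on all of $H$, because $\sqrt{L_\alpha/n}=o(\Gamma)$.

The corresponding inequality for the rows is proved in the same way. Since $\Pr(H)\ge cg$, some outcome in $H$ satisfies both. Adding them and using (3) gives $g\ge((1-\varepsilon)^{3/2}\sigma'-o(1))\Gamma$. Now let $\varepsilon\to0$ and $\sigma'\to\sigma$. ∎

Almost pure strategies are handled by a second inequality.

**Lemma 4.3.** *If $W$ has a log-concave density and $A\in\mathcal A(W)$, then every feasible pair satisfies*
$$g\ge\|x\|_\infty\|y\|_\infty\big(Q(\beta)-Q(1-\alpha)\big).$$

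**Proof.** Let $x_i$ and $y_j$ be the largest weights, and put $h=g/(x_iy_j)$. Let $F$ and $p$ be the distribution function and density of $W$. Define $\Lambda(u)=F(Q(u)+h)$, extended continuously to $[0,1]$. This function is nondecreasing and satisfies $\Lambda(u)\ge u$. It is concave, because its derivative $p(Q(u)+h)/p(Q(u))$ is nonincreasing by log-concavity.

Condition on all entries except $a_{ij}$. Let $1-u$ be the conditional probability that all column slacks are nonnegative, and let $v$ be the same probability for the row slacks. We claim that $v\le\Lambda(u)$. This is clear if $v\le u$, so suppose that $v>u$.

Then $u<1$ and $v>0$, so all slacks other than $C_j$ and $R_i$ are nonnegative. Write $C_j=x_i(a_{ij}-\xi)$ and $R_i=y_j(\zeta-a_{ij})$, where $\xi$ and $\zeta$ depend only on the other entries. By (3), $\zeta-\xi\le h$. The distribution function of $a_{ij}$ equals $u$ at $\xi$ and $v$ at $\zeta$. The dispersion assumption therefore gives $Q(v')-Q(u')\le h$ whenever $u<u'<v'<v$. Thus $v'\le\Lambda(u')$, and the claim follows by continuity.

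Jensen's inequality now gives $\beta\le\mathbb Ev\le\Lambda(\mathbb Eu)\le\Lambda(1-\alpha)$. Hence $Q(\beta)\le Q(1-\alpha)+h$. ∎

### 4.2. The sharp bound

**Theorem 4.4 (Least gap).** *Let $W$ have a log-concave density. Let $\alpha,\beta\in[1/2,1)$ with $\alpha+\beta>1$, and suppose that (4) holds. Then*
$$\inf\,(D^*-P^*)=(1+o(1))\min\big\{Q(\beta)-Q(1-\alpha),\ \sigma\Gamma\big\},$$
*where the infimum is over the $n\times m$ matrices in $\mathcal A(W)$. The same formula holds if the entries are restricted to be independent translates of $W$.*

**Proof.** *Lower bound.* Suppose that, along a subsequence, there are feasible pairs whose gap $g$ is at most $1-\varepsilon$ times the stated minimum. Then $g\to0$, and Lemma 4.3 gives $\|x\|_\infty\|y\|_\infty\le1-\varepsilon$.

We also have $g=O(\delta)$. This is clear when $\delta\ge1/4$. When $\delta<1/4$, both $1-\alpha$ and $\beta$ lie in $[1/4,3/4]$, where $Q$ is Lipschitz, so $g\le Q(\beta)-Q(1-\alpha)=O(\delta)$. Proposition 4.2 now gives $\liminf g/\Gamma\ge\sigma$, a contradiction.

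*Upper bound.* Start with i.i.d. copies of $W$ and select an $n'\times m'$ block. Add $M$ to the entries in selected rows and unselected columns. Subtract $M$ from the entries in unselected rows and selected columns. For fixed $d,t$ and strategies supported on the block, the constraints of all unselected rows and columns hold with probability tending to one as $M\to\infty$. It is therefore enough to satisfy the constraints of the block with probabilities strictly above $\alpha$ and $\beta$.

A $1\times1$ block gives gaps arbitrarily close to $Q(\beta)-Q(1-\alpha)$.

For the other term, put $N=\lceil k(L_\alpha+L_\beta)^2\rceil=k^{1+o(1)}$, $n'=\min(n,N)$ and $m'=\min(m,N)$. Use uniform strategies on the block, with
$$d=\mathbb EW-(1+\varepsilon)\sigma\sqrt{2L_\alpha/n'},\qquad t=\mathbb EW+(1+\varepsilon)\sigma\sqrt{2L_\beta/m'}.$$
A log-concave law has exponential tails, so $\ln\mathbb Ee^{\lambda(W-\mathbb EW)}\sim\sigma^2\lambda^2/2$ as $\lambda\to0$. By Chernoff's bound, each selected column eventually fails with probability at most $e^{-(1+\varepsilon)L_\alpha}\le(1-\alpha)k^{-1-\varepsilon}$. The sum over the $m'$ columns is $o(1-\alpha)$, and the rows are treated likewise. Since $\sqrt{(L_\alpha+L_\beta)/N}=o(\Gamma)$, we have $t-d\le(1+\varepsilon+o(1))\sigma\Gamma$. ∎

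For uniform $W$ we have $Q(u)=u$ and $\sigma^2=1/12$, which gives the formula in the abstract. For square games at fixed levels, the least gap is asymptotic to $\sqrt{2\ln n/(3n)}$ when the densities are at most 1. It is asymptotic to $\sigma\sqrt{8\ln n/n}$ for independent normal entries of variance at least $\sigma^2$.

At fixed levels, the lower bound does not need log-concavity, and it tolerates common factors.

**Corollary 4.5.** *Let $W$ have a bounded density, and fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$. Suppose that, conditionally on some random element, $A$ belongs to $\mathcal A(W)$ almost surely. Then, as $k\to\infty$,*
$$\liminf\frac{D^*-P^*}{\sqrt{2\ln k}\,(n^{-1/2}+m^{-1/2})}\ge\sigma.$$

**Proof.** Take an optimal pair. For some value of the conditioning element, the conditional success probabilities of the two players sum to at least $1+\delta$. Subtract $\delta/3$ from each. The pair is then feasible for the conditional game at levels in $[2\delta/3,1-\delta/3]$ whose sum is at least $1+\delta/3$. At these levels, $\Gamma$ is asymptotic to the denominator above.

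On any subsequence where the ratio is bounded, $g\to0$. Theorem 3.2 then gives $\|x\|\to0$, so Proposition 4.2 applies. ∎

For example, the corollary covers the sum of an arbitrary random matrix and an independent noise matrix from $\mathcal A(W)$. Even if the first matrix satisfies strong duality, the noise opens a gap of this size.

## 5. Identically distributed payoffs

In this section $m=n$, the levels $\alpha,\beta\in(0,1)$ are fixed with $\alpha+\beta>1$, and the entries are i.i.d. copies of a fixed variable $X$ with density at most $f$. Let $\sigma\in(0,\infty]$ be its standard deviation, and let $g=g_n$ be the duality gap. We ask which laws attain the bound of Section 4, and which have a vanishing gap.

Let $(x,d)$ be optimal for Player I, and let $C=\sum_ix_iX_i-d$ be the slack of one column. With $c_1=\ln(1/\alpha)$ we have
$$\Pr(C<0)\le c_1/n,\qquad \Pr(0\le C\le2g)\ge\delta/2,\qquad \|x\|\le6fg/\delta.\tag{6}$$
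The first inequality follows from the independence of the columns. The second follows by taking expectations in the bound $N_J\ge\frac12\mathbf 1_H$ from the proof of Lemma 3.1, with $J$ the set of all columns. The third is Theorem 3.2.

We prove necessary conditions for the left tail of $X$. The right tail follows by exchanging the players.

**Lemma 5.1.** *There is a constant $K$ such that the following hold for large $n$.*

*(i) $\sum_i\Pr(x_iX<-Kg)\le K/n$.*

*(ii) If $g_n\to0$, every set $I$ with $x(I)\ge1/4$ has at least $\ln n/(Kg^2)$ elements.*

**Proof.** (i) Choose $K_0>0$ with $\Pr(X<-K_0)\le\delta/4$, and put $K_1=2+6fK_0/\delta$. Define
$$B_i=\{x_iX_i<-K_1g\},\qquad G_i=\{C-x_iX_i\le K_1g\},\qquad p_i=\Pr(B_i).$$
By (6), $G_i$ contains $\{C\le2g,\ X_i\ge-K_0\}$, so $\Pr(G_i)\ge\delta/4$. The events $B_i$ and $G_i$ are independent, and together they imply $C<0$. Hence $p_i\le4c_1/(\delta n)$.

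For any index set $I$ with $p(I)\le\delta/4$, Bonferroni's inequality gives
$$c_1/n\ge\delta p(I)/4-p(I)^2/2\ge\delta p(I)/8.$$
If $\sum_ip_i>\delta/4$ and $n$ is large, then some $I$ has $\delta/8\le p(I)\le\delta/4$, contradicting this bound. We may therefore take $I$ to be the set of all indices, which proves (i).

(ii) Fix $0<\sigma'<\sigma$, and put $L=\ln(n/c_1)$ and $s=\lfloor\sigma'^2\ln n/(64g^2)\rfloor$. Corollary 4.5 with $W=X$ shows that $s\le n$ for large $n$. Suppose that, for infinitely many $n$, some set of weight at least $1/4$ has at most $s$ elements. Enlarge it to size $s$.

We have $\sigma'\sqrt{2L/s}\sim8\sqrt2\,g$ and $\|x\|^2=O(g^2)$, so Lemma 4.1 applies. As $8\sqrt2/4>2$, it gives $\Pr(C\le2g)\to0$. This contradicts (6). ∎

The set $I_n=\{i:x_i\ge1/(2n)\}$ has weight at least $1/2$. If $g_n\to0$, applying both parts of the lemma to this set gives
$$\Pr(X<-2Kng_n)\le\frac{K^2g_n^2}{n\ln n}.\tag{7}$$

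**Theorem 5.2 (Optimal rate).** *We have $\liminf g_n\sqrt{n/\ln n}\ge\sqrt8\,\sigma$. Moreover,*
$$g_n=O\big(\sqrt{\ln n/n}\big)\iff\Pr(|X|>T)=O(T^{-4}\ln^2T).$$
*If the tail is $o(T^{-4}\ln^2T)$, then $g_n\sim\sigma\sqrt{8\ln n/n}$.*

**Proof.** The first claim is Corollary 4.5. If $g_n=O(\sqrt{\ln n/n})$, then (7) gives $\Pr(X<-K'\sqrt{n\ln n})=O(n^{-2})$ for some constant $K'$. This is the stated tail bound.

Conversely, suppose that $\Pr(|X|>T)\le cT^{-4}\ln^2T$ for large $T$. Then $\sigma<\infty$, and we may assume $\mathbb EX=0$. Put $h=\sqrt{n\ln n}$ and $Y_i=X_i\mathbf 1\{|X_i|\le n^{2/5}\}$, so that $n\mathbb EY_1=o(1)$. For fixed $\varepsilon,\lambda>0$ and large $n$:

- Bernstein's inequality gives $\Pr(|\sum_iY_i|>(1+\varepsilon)\sqrt2\sigma h)=o(1/n)$.
- Two or more of the $|X_i|$ exceed $n^{2/5}$ with probability $O(n^{-6/5}\ln^4n)=o(1/n)$.
- Some $|X_i|$ exceeds $\lambda h$ with probability at most $c\lambda^{-4}/n$.

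Outside these events, $|\sum_iX_i|\le((1+\varepsilon)\sqrt2\sigma+\lambda)h$. Choose $\lambda$ with $c\lambda^{-4}<\min(1-\alpha,1-\beta)$. Uniform strategies and a union bound then give
$$g_n\le2\big((1+\varepsilon)\sqrt2\sigma+\lambda\big)\sqrt{\ln n/n}.$$
Under the little-$o$ hypothesis, $c$ and hence $\lambda$ can be taken arbitrarily small. ∎

**Theorem 5.3 (Asymptotic strong duality).**

*(a) If $\Pr(|X|>T)=o(T^{-2})$, then $g_n\to0$. If either tail of $X$ is at least $cT^{-2}$ for some $c>0$ and all large $T$, then $\liminf g_n>0$.*

*(b) If $g_n\to0$, then*
$$\Pr(|X|>T)=o\Big(\frac{\ln\ln T}{T\ln^2T}\Big).\tag{8}$$
*In that case $X$ has a finite mean, and both $P^*$ and $D^*$ converge to it.*

**Proof.** (a) For the first claim, assume $\mathbb EX=0$ and let $Y=X\mathbf 1\{|X|\le n\}$. Then $\mathbb EY\to0$, $\mathbb EY^2=O(\ln n)$ and $\mathbb EY^4=o(n^2)$. The centred sum of $n$ copies of $Y$ thus has fourth moment $o(n^3)$. Also $n\Pr(|X|>n)=o(1/n)$. It follows that $\Pr(|\sum_iX_i|>\varepsilon n)=o(1/n)$, and uniform strategies eventually give $g_n\le2\varepsilon$.

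For the second claim, suppose that the left tail is the heavy one. By (6), the numbers $Kg/x_i$ are bounded away from zero. Lemma 5.1(i) therefore gives $c'\|x\|^2/(Kg)^2\le K/n$ for a constant $c'>0$. Since $\|x\|^2\ge1/n$, we get $g^2\ge c'/K^3$.

(b) By (7), $T\Pr(X<-T/2)\to0$. Let $T$ be a large integer, put $p=\Pr(X<-T)$, and consider the game of size
$$n=\lceil T\ln T/\ln\ln T\rceil.$$
Only those $T$ with $p\ge1/(T\ln^2T)$ need to be considered. We claim that for them $|I_n|<T$.

Otherwise choose $I\subseteq I_n$ with $|I|=T$, and put $r=\lfloor8gn/T\rfloor+1=o(\ln T/\ln\ln T)$. For each $S\subseteq I$ of size $r$, let $G_S$ be the event that
$$C-\sum_{i\in S}x_iX_i\le2g+\tfrac T2x(S)\quad\text{and}\quad X_i\ge-T\ \text{ for all }i\in I\setminus S.$$
It is independent of $(X_i)_{i\in S}$. It occurs whenever $C\le2g$ and $X_i\ge-T/2$ for all $i\in I$. Hence
$$\Pr(G_S)\ge\delta/2-T\Pr(X<-T/2)\ge\delta/4.$$
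The events $G_S\cap\{X_i<-T\text{ for all }i\in S\}$ are disjoint. On each of them, $C<2g-rT/(4n)<0$. Consequently,
$$\frac{c_1}{n}\ge\frac\delta4\binom Trp^r\ge\frac\delta4\Big(\frac{Tp}{r}\Big)^r\ge\frac\delta4(\ln T)^{-3r}=T^{-o(1)}.$$
This is impossible since $n\ge T$, and the claim is proved.

Since $|I_n|<T$ and $x(I_n)\ge1/2$, the indices with $x_i\ge1/(4T)$ have total weight at least $1/4$. For each of them, $X<-T$ implies $x_iX<-1/4<-Kg$. The two parts of Lemma 5.1 give $p\le K^2g^2/(n\ln n)$. As $g\to0$, this proves (8).

The bound (8) is integrable, so $\mathbb E|X|<\infty$. Split $X$ into a bounded part and a part of small $L^1$ norm. Since $\|x\|\to0$, this shows that $\sum_ix_iX_i\to\mathbb EX$ in probability. The middle inequality of (6) then forces $P^*=d\to\mathbb EX$, and $D^*=d+g$ has the same limit. ∎

One might expect the sufficient condition in (a) to be necessary as well. In fact it is (8) that cannot be improved. A player can deliberately use few actions, so that rare large losses are never met, until the game is large enough to average them out.

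**Theorem 5.4 (Sharpness).** *For every positive function $\omega(T)\to0$, there is a symmetric $X$ with a bounded density such that $g_n\to0$ and*
$$\Pr(|X|>T)\ge\omega(T)\frac{\ln\ln T}{T\ln^2T}$$
*for arbitrarily large $T$.*

**Proof.** Let $T_0=16$. For $l\ge1$, choose $T_l\ge e^{T_{l-1}}$ with $\omega(T_l)\le T_{l-1}^{-5}/2$, and put
$$\lambda_l=\frac{\ln T_l}{\ln\ln T_l},\qquad p_l=\frac1{T_{l-1}^5T_l\lambda_l\ln T_l},\qquad N_l=T_{l-1}T_l\lambda_l.$$
Let $Y$ take each of the values $\pm T_l$, $l\ge1$, with probability $p_l/2$, and let it be zero otherwise. Put $X=U+Y$, where $U$ is independent of $Y$ and uniform on $[-1,1]$. The density of $X$ is at most $1/2$. Also $\Pr(|X|>T_l)\ge p_l/2$, which is the required tail bound.

For $N_l\le n<N_{l+1}$, let each player mix uniformly over
$$s=\min\{n,\lceil T_l^3\ln n\rceil\}$$
actions. By a union bound over the rows and columns, it suffices to show that $\Pr(|\sum_{i\le s}X_i|>2\varepsilon s)=o(1/n)$ for each fixed $\varepsilon>0$.

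We first discard the values above $T_l$. Since $\ln n\le2\ln T_{l+1}$,
$$n\Pr\big(\max_{i\le s}|Y_i|>T_l\big)\le2nsp_{l+1}\le8/T_l\to0.$$
We may thus replace every such $Y_i$ by zero. The summands are then symmetric and bounded by $T_l+1$. If $s=\lceil T_l^3\ln n\rceil$, Hoeffding's inequality finishes the proof.

Otherwise $s=n\le T_l^4$. Separate out the terms $Y_i=\pm T_l$. The remaining summands are symmetric and bounded by $T_{l-1}+1\le\ln n+1$. By Hoeffding's inequality, their sum exceeds $\varepsilon n$ in absolute value with probability $o(1/n)$.

The separated terms contribute more than $\varepsilon n$ only if there are more than $r=\varepsilon n/T_l\ge\varepsilon T_{l-1}\lambda_l$ of them. For large $l$, this has probability at most
$$\Big(\frac{enp_l}{r}\Big)^r\le(\ln T_l)^{-r}\le T_l^{-\varepsilon T_{l-1}}=o(T_l^{-4})=o(1/n).\qquad∎$$

Taking $\omega(T)=1/\ln T$ shows that the gap can vanish although $X$ has no finite moment of order greater than one.

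## 6. Examples

**Normal payoffs.** For i.i.d. standard normal entries, $m=n$ and $\alpha=\beta>1/2$, the constraint in (1) reads $d\le-\|x\|\Phi^{-1}(\alpha^{1/n})$, where $\Phi$ is the standard normal distribution function. The gap is therefore $2\Phi^{-1}(\alpha^{1/n})/\sqrt n$. At $\alpha=0.95$ this gives the following values.

| $n$ | Gap | $\Gamma$ |
|---|---|---|
| $10^2$ | 0.66 | 0.78 |
| $10^4$ | 0.088 | 0.099 |

By Theorem 4.4, no choice of means, and no replacement of the entries by more dispersed independent ones, lowers the leading term as $n\to\infty$.

**Dependent payoffs.** Independence cannot be replaced by a bound on the conditional density of each entry given the others. Let the $n\times n$ matrix $A$ be jointly normal with density proportional to
$$\exp\Big(-\tfrac12\Big[\sum_{i,j}a_{ij}^2+\sum_i\big(\textstyle\sum_ja_{ij}\big)^2+\displaystyle\sum_j\big(\textstyle\sum_ia_{ij}\big)^2\Big]\Big).$$
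Each entry has conditional variance $1/3$. The quadratic form in brackets dominates the square of any row or column sum, so each such sum has variance at most 1. Uniform strategies and a union bound give
$$D^*-P^*\le\frac{\sqrt{2L_\alpha}+\sqrt{2L_\beta}}{n}=\frac{\Gamma}{\sqrt n}.$$

## 7. Conclusions

For independent payoffs with bounded densities, strong duality fails whenever $\alpha+\beta>1$. Theorem 4.4 shows how nearly it can hold in large games. Under its hypotheses, the least gap is asymptotically achieved either by a single random entry or by a large block of i.i.d. entries, and nothing in between does better.

For square i.i.d. games at fixed levels, we characterized the laws with the optimal rate and found the best tail envelopes for a vanishing gap. Both behaviours occur between those two envelopes, and we do not have an explicit criterion that separates them. The exact least gap for finite $n$ and $m$ also remains open.

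## References

Ball, K. (1986). Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society, 97*, 465–473.

Baum, L. E., & Katz, M. (1965). Convergence rates in the law of large numbers. *Transactions of the American Mathematical Society, 120*, 108–123.

Blau, R. A. (1974). Random-payoff two-person zero-sum games. *Operations Research, 22*, 1243–1251.

Cassidy, R. G., Field, C. A., & Kirby, M. J. L. (1972). Solution of a satisficing model for random payoff games. *Management Science, 19*, 266–271.

Charnes, A., Kirby, M. J. L., & Raike, W. M. (1968). Zero-zero chance-constrained games. *Theory of Probability and Its Applications, 13*, 628–646.

Cheng, J., Leung, J., & Lisser, A. (2016). Random-payoff two-person zero-sum game with joint chance constraints. *European Journal of Operational Research, 252*, 213–219.

Cosson, R., & Massoulié, L. (2026). The value of random zero-sum games. arXiv:2601.07759.

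Ibragimov, R. (2009). Portfolio diversification and value at risk under thick-tailedness. *Quantitative Finance, 9*, 565–580.

Lewis, T., & Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability, 18*, 76–90.

Madani, R., Lisser, A., & Toffano, Z. (2026). Robust chance constrained complex zero-sum games. arXiv:2605.20212.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Annals of Probability, 7*, 745–789.

Rogozin, B. A. (1987). An estimate for the maximum of the convolution of bounded densities. *Theory of Probability and Its Applications, 32*, 48–56.

Rubin, H., & Sethuraman, J. (1965). Probabilities of moderate deviations. *Sankhyā A, 27*, 325–346.

Rudelson, M., & Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices, 2015*(19), 9594–9617.

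Singh, V. V., & Lisser, A. (2019). A second-order cone programming formulation for two player zero-sum games with chance constraints. *European Journal of Operational Research, 275*, 839–845.

Song, T. (1992). On random payoff matrix games. In *Systems and management science by extremal methods* (pp. 291–308). Kluwer.
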